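\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{The Asynchronous Convergence of Belief Propagation on Convex Factors of Any Size, and its Equivalence to Box-Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider loopy belief propagation for real variables with strongly convex priors, coupled by convex factors which may each involve any number of variables. We determine exactly which factors make the algorithm converge on every graph, at every coupling strength and under every asynchronous schedule. They are the factors that satisfy one inequality on the faces of boxes, which we call box-monotonicity. This holds for min-sum with differentiable factors, and for sum-product with Lipschitz factors that need not be differentiable. The class contains softmax likelihoods, multiclass hinge losses, group norms and total variation. Every convex factor outside it gives a model on which the algorithm oscillates, using messages at most three steps old. This answers, for factors of any size, a question of Moallemi and Van Roy on convergence without diagonal dominance.

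The proofs treat messages as value functions and follow their gradients. They also show that errors in these gradients do not accumulate in sum-product, and that its beliefs are accurate on graphs of large girth, with bounds that do not depend on the number of variables.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Inference in a graphical model is the task of drawing conclusions about many unknowns from evidence that arrives in small pieces. For example, suppose that player $i$ has an unknown skill $x_i$, and that we observe the winners of many contests, each among a few players. What we believed about player $i$ beforehand gives a cost $p_i(x_i)$. The result of contest $a$ gives a cost $f_a(x_a)$, called a {\it factor}, which depends on the skills $x_a$ of those who took part. The total cost is
\begin{equation}
F(x)=\sum_i p_i(x_i)+\sum_a f_a(x_a). \label{eqn:F}
\end{equation}
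The problem is to find the minimiser of $F$, or the marginals of the density proportional to $e^{-F}$.

Belief propagation (BP) \cite{pearl} approaches this by dynamic programming. Each factor sends each of its variables a {\it message}, which is a value function: it estimates the cost incurred beyond that factor if the variable takes a given value. The {\it min-sum} form of BP seeks the minimiser, and the {\it sum-product} form seeks the marginals. Both are exact on trees. On a graph with cycles, every value function is computed from others that depend on it in turn, and the iteration can fail to settle even when all of the costs are convex.

For quadratic costs with two variables in each factor, convexity of the factors is enough for convergence \cite{malioutov,mvr09}. For general convex costs, Moallemi and Van Roy \cite{mvr10} proved that min-sum converges under {\it scaled diagonal dominance}, with a further hypothesis if the factors are larger than pairs. This condition asks for one rescaling of the variables that makes the Hessian of $F$ diagonally dominant everywhere. In section 6 of their paper they asked whether it can be dropped when communication delays are bounded. Zhang and Fu \cite{zhangfu} sharpened the pairwise analysis but kept the condition. Ding, Maros and Scutari \cite{ding} describe it as the most general one available, and note how little is known for larger factors.

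The guarantees for sum-product on non-Gaussian continuous models rest on contraction of the updates, which is ensured by weak interactions \cite{ihler,noorshams}. Similarly, uniqueness of the fixed point on a regular tree is proved in \cite{lacker} when the curvature of the prior is large relative to the interaction.

Some condition on the factors has to remain, since convex quadratic factors on three variables can already make min-sum diverge. We therefore ask {\it which} convex factors are safe. We answer this using an idea from reinforcement learning. Fairbank and Alonso \cite{fairbank} stress that a greedy choice depends on a value function through its gradient, and that this {\it value gradient} has a recursion of its own from which the derivative of the greedy choice drops out. It then suffices to control value gradients where the greedy choices fall. (For messages, the corresponding statement at the minimiser itself is Lemma 2 of \cite{mvr10}.) We apply the idea to a box that encloses the greedy choices. Whether the box shrinks is decided by value gradients on its faces, and this leads to an inequality on each factor separately, which we call {\it box-monotonicity}.

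The results are as follows:
\begin{itemize}
\item Min-sum finds the minimiser whenever the factors are differentiable and box-monotone, whatever their size or strength (Theorem \ref{thm:minsum}).
\item Sum-product converges whenever the factors are Lipschitz and box-monotone, even if they have kinks and the value gradients are computed only approximately, up to an error proportional to that of the gradients (Theorem \ref{thm:sumproduct}). The same kinks can trap min-sum at a wrong answer.
\item Any convex factor that is not box-monotone can make BP oscillate with bounded delays (Theorem \ref{thm:divergence}). So the condition is exact, and bounding the delays does not enlarge the class of safe factors.
\end{itemize}

Our variables are scalar and our priors are strongly convex, which is more than \cite{mvr10} asks of the priors. Also, Theorem \ref{thm:divergence} makes use of delayed messages, so we do not classify the factors that are safe for the synchronous schedule alone.

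Section \ref{sec:definitions} defines the algorithms and box-monotonicity. Section \ref{sec:convergence} proves that the condition is sufficient and Section \ref{sec:divergence} that it is necessary, and each ends with a discussion of related methods. We conclude in Section \ref{sec:conclusions}.

\section{Value Gradients for Belief Propagation} \label{sec:definitions}

We first fix the models and algorithms, then derive the recursion for the value gradients, and then introduce the condition on the factors.

\subsection{Preliminary Definitions}

\noindent{\bf Models.} A model has $n$ real variables and the cost of Eq. \ref{eqn:F}. Each prior $p_i$ is $C^2$, with $0<\mu\le p_i''\le\Lambda$. Each factor $f_a$ is a real-valued convex function of an ordered list of distinct variables. No factor has more than $K$ variables, and no variable is in more than $\Delta$ factors. The {\it factor graph} joins each factor to its variables. The unique minimiser of $F$ is $x^*$.

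\noindent{\bf Models over a family.} Let $\Fam$ be a set of real-valued convex functions, of any numbers of arguments. A model is {\it over $\Fam$} if every factor has the form
\begin{equation}
c\,f(\alpha_1x_1+\alpha_1',\ldots,\alpha_kx_k+\alpha_k'),\qquad f\in\Fam,\quad c>0,\quad \alpha_j,\alpha_j'\in\R. \label{eqn:substitution}
\end{equation}
Thus the family fixes the shapes of the factors, but leaves their strengths, scales and offsets free.

\noindent{\bf Derivative notation.} When a variable $i\in a$ is singled out we write $f_a(x,y)$, where $x$ is that variable and $y$ holds the others. At a kink, a prime or $\partial_i$ denotes the derivative from the right.

\noindent{\bf Messages.} The message $m_{a\to i}$ is a function on $\R$. Its {\it inputs} are the messages $m_{a'\to j}$ with $j\in a\setminus i$ and $a'\ne a$. From these we form
\begin{equation}
U_j=p_j+\sum_{a'\ni j,\ a'\ne a}m_{a'\to j},\qquad Q_x(y)=f_a(x,y)+\sum_{j\in a\setminus i}U_j(y_j). \label{eqn:Q}
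\end{equation}
The updated message at temperature $\theta\ge0$ is
\begin{equation}
\Phi(x)=\min_yQ_x(y)\quad(\theta=0),\qquad \Phi(x)=-\theta\log\int e^{-Q_x(y)/\theta}\,dy\quad(\theta>0). \label{eqn:update}
\end{equation}
For a factor of one variable, $\Phi=f_a$. Min-sum is the case $\theta=0$ and sum-product is $\theta=1$. Any other positive temperature amounts to sum-product with all costs and messages divided by $\theta$.

\noindent{\bf Schedules and rounds.} At each time $t\ge1$, the message $m^t_{a\to i}$ is either still the initial message $m^0_{a\to i}$, or is given by Eq. \ref{eqn:update} with each input read at some earlier time. The reading time may depend on $t$, on the message and on the input. A message that is left unchanged counts as a repetition of its last update. We require only that there are times $0=t_0<t_1<\cdots$ such that, from time $t_{r+1}$ on, every message is an update whose inputs are read at times $t_r$ or later. This is total asynchronism \cite{bertsekas}, with each message as a component. For the synchronous schedule, $t_r=r$.

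\noindent{\bf Initial messages.} For min-sum we follow \cite{mvr10} and allow $m^0_{a\to i}=f_a(\cdot,z_{a\to i})+c_{a\to i}$, where $z_{a\to i}$ is any point and $c_{a\to i}$ is convex and differentiable. For sum-product we allow any Lipschitz functions, convex or not.

\noindent{\bf Estimates and beliefs.} The min-sum estimate $x_i^t$ minimises $p_i+\sum_{a\ni i}m^t_{a\to i}$. The sum-product belief $b_i^t$ is the density proportional to $\exp(-p_i-\sum_{a\ni i}m^t_{a\to i})$. We compare beliefs by the Wasserstein-1 distance $\Was$, and write $\rms{\delta}=(\frac1n\sum_i\delta_i^2)^{1/2}$. An algorithm {\it converges} if its estimates or beliefs do.

\subsection{The Value-Gradient Recursion}

\begin{lem} \label{lem:gradient}
(i) Let $\theta=0$, and let $f_a$ and the inputs be convex and differentiable. Then $Q_x$ has a unique minimiser $y(x)$, the {\em greedy choice}, and $\Phi$ is convex and differentiable with
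\[ \Phi'(x)=\partial_if_a(x,y(x)). \]
(ii) Let $\theta>0$, and let $f_a$ and the inputs be Lipschitz. Let $Y$ have the density $\rho_x\propto e^{-Q_x/\theta}$. Then
\[ \Phi'(x)=\E\,\partial_if_a(x,Y). \]
The Lipschitz constant of $\Phi$ is at most $\sup|\partial_if_a|$, and $\Phi$ is convex if the inputs are.
\end{lem}
\begin{pf}
In (i), $Q_x$ is strongly convex, and $\Phi$ is a partial minimum of a convex function. The differentiable function $x'\mapsto Q_{x'}(y(x))$ lies above $\Phi$ and touches it at $x$. A convex function touched from above in this way is differentiable there, with the same derivative. In (ii), the formula follows by dominated convergence, the Lipschitz bound is immediate from Eq. \ref{eqn:update}, and convexity is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}. \BlackBox
\end{pf}

So a value gradient is a partial derivative of the factor, or an average of such derivatives. The rest of the graph affects only where it is evaluated.

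\subsection{Box-Monotone Factors}

\noindent{\bf Boxes.} A box is a set $B=\prod_iB_i$ with $B_i=[l_i,u_i]$. Its widths are $w_i=u_i-l_i\ge0$. Its $i$th upper and lower faces are the parts of $B$ where $x_i=u_i$ and $x_i=l_i$.

\noindent{\bf Box-monotonicity.} A convex function $f:\R^k\to\R$ is {\it box-monotone} if
\begin{equation}
\sum_{i=1}^kw_i\left(\partial_if(\xi^i)-\partial_if(\eta^i)\right)\ge0 \label{eqn:box}
\end{equation}
for every box, and every choice of points $\xi^i$ on the $i$th upper face and $\eta^i$ on the $i$th lower face at which $f$ is differentiable.

If every $\xi^i$ is the corner $u$ and every $\eta^i$ is the corner $l$, then Eq. \ref{eqn:box} is the usual monotonicity of the gradient of a convex function. The extra demand is that each face may choose its own point. This reflects the fact that different messages from one factor are evaluated at different greedy choices.

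The next lemma, proved in \ref{sec:examples}, shows where the dividing line falls. Recall that $f$ is {\it submodular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. For smooth $f$ this means $\partial_i\partial_jf\le0$ for $i\ne j$.

\begin{lem} \label{lem:examples}
Box-monotonicity is preserved by Eq. \ref{eqn:substitution}, and by convolution with a smooth, compactly supported probability density. The following functions are box-monotone:
\begin{enumerate}
\item[(i)] every convex submodular function, such as $\log\sum_ie^{x_i}-x_1$, $\max_ix_i-x_1$ and $\max_ix_i-\min_ix_i$;
\item[(ii)] $g(\varphi_1(x_1),\ldots,\varphi_k(x_k))$, where the $\varphi_i$ are convex and $g$ is convex, submodular and nondecreasing; this includes every $\ell_p$ norm;
\item[(iii)] every convex function of at most two variables.
\end{enumerate}
A convex quadratic with Hessian $A$ is box-monotone if and only if the matrix with diagonal entries $A_{ii}$ and off-diagonal entries $-|A_{ij}|$ is positive semi-definite. If $\varphi$ is convex but not affine, and at least three of the $c_i$ are nonzero, then $\varphi(\sum_ic_ix_i)$ is not box-monotone.
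\end{lem}

\noindent{\bf Extreme gradients.} For a model with differentiable factors and a box $B\subset\R^n$, define
\begin{equation}
D_i^-(x;B)=p_i'(x)+\sum_{a\ni i}\min_{y\in B}\partial_if_a(x,y), \label{eqn:D}
\end{equation}
and define $D_i^+$ in the same way with maxima. Here $y\in B$ means that $y_j\in B_j$ for each $j\in a\setminus i$. Differentiable convex functions are $C^1$, so both $D_i^\pm$ are continuous in $x$, and they increase with slope at least $\mu$.

\begin{lem} \label{lem:energy}
If the factors are differentiable and box-monotone, then every box satisfies
\[ \sum_iw_i\left(D_i^-(u_i;B)-D_i^+(l_i;B)\right)\ge\mu|w|^2. \]
\end{lem}
\begin{pf}
The priors contribute at least $\mu|w|^2$. The terms belonging to any one factor form the left-hand side of Eq. \ref{eqn:box}. \BlackBox
\end{pf}

\section{The Convergence of Belief Propagation on Box-Monotone Factors} \label{sec:convergence}

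For min-sum we enclose the greedy choices in a shrinking sequence of boxes. For sum-product we use a box that moves along a single trajectory of noise.

\subsection{Min-Sum}

\begin{thm} \label{thm:minsum}
If the factors are differentiable and box-monotone, then $x^t\to x^*$ for every schedule and all allowed initial messages.
\end{thm}
\begin{pf}
For $s\ge0$ and a box $B\ni x^*$, let $\Gamma_s(B)$ be the box with sides
\[ \Gamma_s(B)_i=\{x:\ D_i^-(x;B)\le s,\ \ D_i^+(x;B)\ge-s\}. \]
It contains $x^*$, and it grows with $B$ and with $s$. If $B\subset\Gamma_s(B)$ then Lemma \ref{lem:energy} gives $\mu|w|^2\le2s\sum_iw_i$, so
\begin{equation}
|w|\le2s\sqrt n/\mu. \label{eqn:widthBound}
\end{equation}
If instead $\Gamma_s(B)\subset B$, then
\begin{equation}
D_i^-(u_i;B)\ge s\quad\text{and}\quad D_i^+(l_i;B)\le-s\qquad\text{for all } i. \label{eqn:inward}
\end{equation}

{\it A starting box.} By Eq. \ref{eqn:widthBound}, the boxes with $x^*\in B\subset\Gamma_s(B)$ are uniformly bounded. Let $B^0$ be the smallest box containing them all. Each of them lies in $\Gamma_s(B^0)$, so $B^0\subset\Gamma_s(B^0)$. Applying $\Gamma_s$ again shows that $\Gamma_s(B^0)$ is itself one of them, so $B^0=\Gamma_s(B^0)$. This box contains $\Gamma_s(\{x^*\})$, which exhausts $\R^n$ as $s\to\infty$. Let $\sigma_0=\max|c'_{a\to i}(x_i^*)|$, and fix $s\ge\Delta\sigma_0$ so large that every $z_{a\to i}$ is in $B^0$.

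Say that a message is {\it held by $B$ with slack $\sigma$} if
\[ m'_{a\to i}(u_i)\ge\min_{y\in B}\partial_if_a(u_i,y)-\sigma,\qquad m'_{a\to i}(l_i)\le\max_{y\in B}\partial_if_a(l_i,y)+\sigma. \]
Say that it is {\it generated in $B$} if for each $x\in B_i$ there is a $y\in B$ with $m'_{a\to i}(x)=\partial_if_a(x,y)$. A message generated in $B$ is held by $B$ with slack $0$. The initial messages are held by $B^0$ with slack $\sigma_0$, because $c'_{a\to i}$ is nondecreasing.

{\it The greedy choices stay in the box.} Suppose that $B$ satisfies Eq. \ref{eqn:inward} with $\Delta\sigma$ in place of $s$, and that the inputs of an update are held by $B$ with slack $\sigma$. Let $x\in B_i$ and $y\in B$. By Eq. \ref{eqn:Q}, $\partial_jQ_x(y)\ge0$ when $y_j=u_j$, and $\partial_jQ_x(y)\le0$ when $y_j=l_j$. Hence the gradient of $Q_x$ vanishes at its minimiser over $B$, and this minimiser is the greedy choice $y(x)$. By Lemma \ref{lem:gradient} the new message is generated in $B$. Induction on time now shows that every non-initial message is generated in $B^0$.

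{\it The box shrinks.} Let $B^{r+1}=\Gamma_0(B^r)$. These boxes decrease, since $B^1\subset\Gamma_s(B^0)=B^0$. We claim that all messages from time $t_{r+1}$ on are generated in $B^r$. This has been shown for $r=0$. Assume it for $r$, and take an update at time $t_{r+2}$ or later. For $x\in B_i^r$, the previous step with $\sigma=0$ puts $y=y(x)$ in $B^r$. Since the inputs are generated in $B^r$,
\[ D_j^-(y_j;B^r)\le\partial_jQ_x(y)=0\le D_j^+(y_j;B^r). \]
So $y\in B^{r+1}$, which proves the claim for $r+1$.

By the claim and Eq. \ref{eqn:inward}, for $t\ge t_{r+1}$ the derivative of $p_i+\sum_am^t_{a\to i}$ is nonpositive at the lower end of $B_i^r$ and nonnegative at its upper end. Therefore $x^t\in B^r$. Finally, continuity of the gradients shows that $B^\infty=\bigcap_rB^r$ satisfies $B^\infty\subset\Gamma_0(B^\infty)$. Eq. \ref{eqn:widthBound} with $s=0$ gives $B^\infty=\{x^*\}$. \BlackBox
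\end{pf}

\begin{rmk} \label{rmk:kinks}
Differentiability cannot be dropped. Take the complete graph on four variables, with priors $x_i^2/2$ and factors $|x_i-x_j|$. For $|c|\le1$ and any $x$, the function $y^2/2+2|y-c|+|x-y|$ is minimised at $y=c$. So the messages $|x-c|$ reproduce themselves up to constants. Every estimate is then $c$, although $x^*=0$.
\end{rmk}

\subsection{Sum-Product}

In this subsection $\theta=1$, and the factors are Lipschitz and box-monotone. Let $\beta>0$ bound every $|\partial_if_a|$ and the Lipschitz constants of the initial messages. The letters $C$, $C_1$ and $c$ denote positive constants that depend only on $\mu,\Lambda,\beta,K$ and $\Delta$.

\noindent{\bf Runs with gradient errors.} In an {\it $s$-run}, each non-initial message equals the update $\Phi$ of its inputs plus an error function with Lipschitz constant at most $s$. The errors may be chosen adversarially. An exact run is an $s$-run for every $s\ge0$.

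We first treat smooth factors. The important feature of the following bound is that its first term does not involve the smoothness constant $L$.

\begin{lem} \label{lem:smooth}
Let the factors be $C^2$ with $|\partial_i\partial_jf_a|\le L$, where $L\ge\mu$. Fix $r\ge1$ and $0\le s\le2\beta$, and let $R=3\Delta\beta/\mu$. There are probability laws $\nu_i$ and numbers $\delta_i$ with
\[ \rms{\delta}\le\frac{\Delta s}{\mu}+3R\exp\left(-\frac{\mu r}{8K\Delta L}\right) \]
such that $\Was(b_i^t,\nu_i)\le\delta_i$ for all $t\ge t_r$, in every $s$-run whose messages are $C^2$ and $2\beta$-Lipschitz.
\end{lem}
\begin{pf}
{\it A symmetric cover.} Give each edge $(a,i)$ of the factor graph its own generator $g_{ai}$ of a free group. Free groups are residually finite, so there is a finite quotient $\mathcal G$ in which no nonempty reduced word of length at most $4r+2$ is the identity. Form a model $H$ with variables $(i,g)$ and factors $(a,g)$, for $g\in\mathcal G$. The variable $(i,g)$ has the prior $p_i$, and the factor $(a,g)$ applies $f_a$ to the variables $(i,g\,g_{ai})$. The factor graph of $H$ has girth greater than $4r+2$. Left multiplication by $\mathcal G$ preserves $H$ and permutes the copies of each variable transitively. Let $n_H$ be the number of variables of $H$.

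{\it A moving box.} Give each variable $v$ of $H$ an independent two-sided Brownian motion $Z_v$. We will use the following consequence of $p_v''\ge\mu$. Suppose that two paths are driven by the same noise, with drifts of the form $-p_v'(\cdot)$ plus extra terms that differ by at most $M$. Then the distance $e$ between them satisfies, for almost every time $\tau$,
\begin{equation}
de/d\tau\le-\mu e+M. \label{eqn:pull}
\end{equation}

Solve $dO=-p_v'(O)\,d\tau+\sqrt2\,dZ_v$ with $O(-j)=0$, and let $O_v$ be the upper limit of $O(0)$ over integers $j\to\infty$. Let $X_v$ be any stationary process with finite mean that solves this equation with an extra drift bounded by $\mu R$. By Eq. \ref{eqn:pull}, $|X_v(0)-O(0)|\le R+e^{-\mu j}|X_v(-j)|$. The last term has summable expectation over $j$, so almost surely
\begin{equation}
|X_v(0)-O_v|\le R. \label{eqn:start}
\end{equation}
Taking no extra drift shows in particular that $O_v$ is finite.

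Starting from $B_v(0)=[O_v-R,O_v+R]$, let a box evolve on $H$ by
\begin{align*}
du_v&=\left(-D_v^-(u_v;B)+\Delta s\right)d\tau+\sqrt2\,dZ_v,\\
dl_v&=\left(-D_v^+(l_v;B)-\Delta s\right)d\tau+\sqrt2\,dZ_v.
\end{align*}
For the moment, read $B_v$ as the segment between $l_v$ and $u_v$ in either order. After subtracting the noise, this is an ordinary differential equation with a Lipschitz right-hand side, so it has a unique solution. The noise cancels in $w_v=u_v-l_v$. Since $D_v^-\le D_v^+$ and both are increasing, $dw_v/d\tau\ge0$ whenever $w_v\le0$. Hence the widths stay nonnegative. By Lemma \ref{lem:energy},
\[ \tfrac12\tfrac{d}{d\tau}|w|^2\le-\mu|w|^2+2\Delta s\sqrt{n_H}\,|w|, \]
and therefore
\begin{equation}
|w(\tau)|/\sqrt{n_H}\le2Re^{-\mu\tau}+2\Delta s/\mu. \label{eqn:decay}
\end{equation}
The construction commutes with the symmetries of $H$, so all copies of a variable have intervals with the same law.

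{\it The box nearly contains a sample from the belief.} Take a run, a time $t\ge t_r$ and a variable $i$. Substitute Eq. \ref{eqn:update} into $b_i^t$ through $r$ levels, which is possible by the definition of $t_r$. This expresses $b_i^t$ as the root marginal of a density $e^{-\Psi}$ on a tree, whose variables have depths $0,\ldots,r$. The cost $\Psi$ consists of the priors and factors on the tree, the error functions at depths below $r$, and the unexpanded messages at depth $r$. By the girth of $H$, we can identify this tree with the neighbourhood of a copy of $i$.

Let $X$ be the two-sided stationary Langevin diffusion $dX=-\nabla\Psi(X)\,d\tau+\sqrt2\,dZ$ on the tree. Its drift is locally Lipschitz with linear growth, and its law at each time is proportional to $e^{-\Psi}$ \cite{bakry}. Extend its noise independently to the rest of $H$. The drift of $X_v$ differs from $-p_v'(X_v)$ by at most $3\Delta\beta=\mu R$, and the same holds for $u_v$. Put $e_v(\tau)=\operatorname{dist}(X_v(\tau),B_v(\tau))$. Eqs. \ref{eqn:start} and \ref{eqn:pull} give
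\[ e_v(0)=0,\qquad e_v(\tau)\le|X_v(\tau)-u_v(\tau)|\le2R. \]

Now let $v$ have depth below $r$, and suppose that $X_v>u_v$. For each factor $a\ni v$, convexity in $x_v$ and the bound on the second derivatives give
\[ \partial_vf_a(X_a)\ge\min_{y\in B}\partial_vf_a(u_v,y)-L\sum_{v'\in a\setminus v}e_{v'}. \]
The error functions add at most $\Delta s$ to the drift of $X_v$, and the drift of $u_v$ allows for this. So $X_v-u_v$ grows at a rate at most $K\Delta L\max_{v'}e_{v'}$, where $v'$ ranges over the variables sharing a factor with $v$. The case $X_v<l_v$ is symmetrical. Integrating $r$ times, from the leaves to the root, gives
\[ e_{\mathrm{root}}(\tau)\le2R\,(K\Delta L\tau)^r/r!. \]
At $\tau=r/(8K\Delta L)$ this is at most $2R\exp(-r)$, since $r!\ge r^r\exp(-r)$ and $\exp(2)<8$.

Let $\nu_i$ be the law of the midpoint of $B_v(\tau)$ for a copy $v$ of $i$, and let $\delta_i=\frac12\E w_v(\tau)+2R\exp(-r)$. Neither depends on the run, and we have constructed a coupling which shows $\Was(b_i^t,\nu_i)\le\delta_i$. By symmetry, the average of $\E w_v^2$ over one copy of each variable equals $\E|w|^2/n_H$. The bound on $\rms{\delta}$ follows from Eq. \ref{eqn:decay}. \BlackBox
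\end{pf}

Kinks cannot be handled just by letting $L\to\infty$, since the second term of this bound would then stop decaying. Instead we regard a run on the original factors as a run with gradient errors on smoothed factors.

\noindent{\bf Smoothing.} Fix a smooth probability density on $[-1,1]$, and let $\kappa$ be its rescaling to $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le1$. A tilde on a factor or message denotes convolution with $\kappa$ in each coordinate. The priors are left alone. The smoothed factors are box-monotone by Lemma \ref{lem:examples}. They satisfy $|\partial_i\tilde f_a|\le\beta$ and $|\partial_i\partial_j\tilde f_a|\le C/\varepsilon$.

\begin{lem} \label{lem:smoothing}
Let $s\le\beta$. Smoothing all messages of an $s$-run gives an $(s+C_1\varepsilon)$-run for the smoothed factors, whose messages are smooth and $2\beta$-Lipschitz. Each belief moves by at most $C\varepsilon$ in $\Was$.
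\end{lem}
\begin{pf}
By Lemma \ref{lem:gradient} the messages are $2\beta$-Lipschitz, and smoothing does not increase the Lipschitz constant of a message or of an error. Consider one update $\Phi$. Let $\hat\Phi$, $\hat Q_x$ and $\hat\rho_x$ be formed from the smoothed factor and the smoothed inputs. Let $z$ and the coordinates of $\zeta$ be independent with density $\kappa$. Lemma \ref{lem:gradient} and a change of variables give
\begin{align*}
(\kappa*\Phi)'(x)&=\E\int\partial_if_a(x-z,y)\,\rho_{x-z}(y)\,dy,\\
\hat\Phi'(x)&=\E\int\partial_if_a(x-z,y)\,\hat\rho_x(y+\zeta)\,dy.
\end{align*}
These differ by at most $\beta\sup_{z,\zeta}\|\rho_{x-z}-\hat\rho_x(\cdot+\zeta)\|_1$. The Lipschitz bounds give $|Q_{x-z}-\hat Q_x|\le C\varepsilon$ everywhere, so $\|\rho_{x-z}-\hat\rho_x\|_1\le C\varepsilon$. Also, for $Y$ with density $\hat\rho_x$,
\[ \|\hat\rho_x-\hat\rho_x(\cdot+\zeta)\|_1\le\varepsilon\sum_j\E|\partial_j\hat Q_x(Y)|. \]
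Here $|\partial_j\hat Q_x(Y)-p_j'(Y_j)|\le2\Delta\beta$. Integration by parts gives $\E[p_j'(Y_j)\,\partial_j\hat Q_x(Y)]=\E p_j''(Y_j)\le\Lambda$, and hence $\E p_j'(Y_j)^2\le(\sqrt\Lambda+2\Delta\beta)^2$. Therefore $|(\kappa*\Phi)'-\hat\Phi'|\le C_1\varepsilon$, which proves the first statement.

Let $x_0$ minimise $p_i$, and let $X$ have density $b_i^t$. Integration by parts gives $\mu\E(X-x_0)^2\le1+2\Delta\beta\,\E|X-x_0|$, so
\begin{equation}
\E|X-x_0|\le C. \label{eqn:moment}
\end{equation}
The belief $\hat b_i^t$ of the smoothed run satisfies $|\hat b_i^t/b_i^t-1|\le C\varepsilon$. Hence $\Was(b_i^t,\hat b_i^t)\le\int|x-x_0|\,|b_i^t-\hat b_i^t|\,dx\le C\varepsilon$. \BlackBox
\end{pf}

\begin{thm} \label{thm:sumproduct}
If the factors are Lipschitz and box-monotone, then the beliefs of sum-product converge to limits $b_i^*$ that depend on neither the schedule nor the initial messages. Moreover, let $r\ge2$ and $0\le s\le\beta$, and let $\epsilon_i$ be the supremum of $\Was(b_i^t,b_i^*)$ over all $s$-runs and all their times $t\ge t_r$. Then
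\begin{equation}
\rms{\epsilon}\le\frac{2\Delta s}{\mu}+C\,\frac{\log r}{r}. \label{eqn:rate}
\end{equation}
\end{thm}
\begin{pf}
Let $d_i$ be the $\Was$-diameter of the set of beliefs $b_i^t$ over these runs and times. For $\varepsilon\le\min(1,\beta/C_1)$, Lemma \ref{lem:smoothing} followed by Lemma \ref{lem:smooth} with $L=C/\varepsilon$ gives
\[ \rms{d}\le2\Delta s/\mu+C\varepsilon+6R\exp(-c\varepsilon r). \]
For large $r$ we take $\varepsilon=(\log r)/(cr)$, and for the remaining $r$ we use Eq. \ref{eqn:moment}. This bounds $\rms{d}$ by the right-hand side of Eq. \ref{eqn:rate}.

With $s=0$, the bound shows that the beliefs of every exact run form a Cauchy sequence, and that all exact runs have the same limit $b_i^*$. Since exact runs are $s$-runs, $\epsilon_i\le d_i$. \BlackBox
\end{pf}

\begin{cor}
If in addition the factor graph has girth greater than $4r+2$, with $r\ge2$, then the true marginals $\pi_i$ of the density proportional to $e^{-F}$ satisfy $\rms{(\Was(\pi_i,b_i^*))_i}\le C(\log r)/r$.
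\end{cor}
\begin{pf}
Condition on the variables at distance greater than $2r$ from $i$ in the factor graph. The conditional law of $x_i$ is the belief $b_i^r$ of a synchronous run with initial messages of the form $f_a(\cdot,z)$. So $\pi_i$ is a mixture of such beliefs, and convexity of $\Was$ gives $\Was(\pi_i,b_i^*)\le\epsilon_i$ with $s=0$. \BlackBox
\end{pf}

\subsection{Discussion}

By Lemma \ref{lem:examples}, Theorem \ref{thm:sumproduct} covers ranking from contests of any size under a softmax likelihood, overlapping group-lasso priors, and total variation on hypergraphs. These may be mixed in one model at any strengths. Diagonal dominance already fails for a single smooth group penalty. Take $F(x)=\frac12|x|^2+20\sqrt{1+|x|^2}$ in three or more dimensions. Given positive weights $\omega$, let $\omega_i$ be the smallest, and take $x$ of length 3 bisecting the angle between $\omega$ and the $i$th axis. Dominance in row $i$ would require $0.45(1+|\omega|/\omega_i)\le1+\sqrt{10}/20$, which is false because $|\omega|/\omega_i\ge\sqrt3$.

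Several of the tools used above are established ones. Nested boxes are the usual route to asynchronous convergence \cite{bertsekas}. Unrolling BP into a tree is due to Wiberg \cite{wiberg}, and Tatikonda and Jordan \cite{tatikonda} related convergence to the influence of that tree's boundary. Graph covers were used to explain the Gaussian case in \cite{ruozzi}. The moving box is a diffusion version of the bounding chains used in exact sampling \cite{huber}. Our contribution is Eq. \ref{eqn:box}, which makes the squared diagonal of the box decrease without any common scaling of the variables. The symmetry of the cover then turns this into a bound at the root of the tree.

Ihler, Fisher and Willsky \cite{ihler} measure a message error by the range of its values, and use contraction to bound its accumulation. Eq. \ref{eqn:rate} measures it by its gradient, and the amplification $2\Delta/\mu$ then does not depend on the strength of the factors. Because it does not depend on their smoothness either, we could pass to factors with kinks. Lemma \ref{lem:smoothing} relies on the value gradient being an average over $Y$, and Remark \ref{rmk:kinks} shows what happens without that averaging.

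\section{The Divergence of Belief Propagation on All Other Convex Factors} \label{sec:divergence}

We now turn any violation of Eq. \ref{eqn:box} into an oscillation. Every variable will take each position of the factor many times, so the whole sum in Eq. \ref{eqn:box} acts on each variable. To place a greedy choice near a chosen point, we need only make the value gradients nearly balance at that point. Mixing inputs from two different times achieves this.

\begin{thm} \label{thm:divergence}
Let $f$ be convex and not box-monotone. If $f$ is differentiable, there is a model over $\{f\}$ with quadratic priors on which min-sum fails to converge from some allowed initial messages. If $f$ is Lipschitz, the same holds for sum-product. In both cases every message is updated at every time, from inputs at most three steps old, and the girth can be made arbitrarily large.
\end{thm}
\begin{pf}
{\it The model.} Take a box that violates Eq. \ref{eqn:box}, and let $g(x)=f(l_1+w_1x_1,\ldots,l_k+w_kx_k)$. There are then points $\xi^i$ and $\eta^i$ on the $i$th upper and lower faces of $[0,1]^k$, at which $g$ is differentiable, such that
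\[ S_+=\sum_i\partial_ig(\xi^i)\quad\text{and}\quad S_-=\sum_i\partial_ig(\eta^i)\quad\text{satisfy}\quad\gamma=S_--S_+>0. \]
Let $N$ be a large even number. Take $k$ variables, and apply $N$ copies of the factor $g/N$ to each of the $k$ cyclic shifts of their order. Mark half of the copies for each shift. Every variable occupies each position in exactly $N$ factors. Give every variable the prior with
\[ p'(x)=\tfrac\gamma2\left(x-\tfrac12\right)-\tfrac12(S_++S_-), \]
so that $\mu=\gamma/2$ and
\begin{equation}
p'(1)+S_+=-\gamma/4,\qquad p'(0)+S_-=\gamma/4. \label{eqn:outward}
\end{equation}
We use $\theta=0$ for min-sum. For sum-product we use $\theta=N^{-2}$, which is equivalent to multiplying all costs by $N^2$.

{\it The first two times.} Let the initial messages be $(g(x,0)\pm Jx)/N$, with the plus sign for marked factors. Time 1 is a synchronous update. All messages will be convex, by Lemma \ref{lem:gradient}. We claim that there is a constant $M$, independent of $J$ and $N$ provided $N\ge J$, which bounds $|p'|$ on $[0,1]$, every subgradient coordinate of $g$ on $[-2,2]^k$, and $N|m'|$ on $[0,1]$ for each message $m$ at time 1.

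For sum-product, take $M$ to be also at least the Lipschitz constant of $g$ and use Lemma \ref{lem:gradient}. For min-sum, the terms $\pm J/N$ in each $U_j'$ cancel except for one. So for $x\in[0,1]$ the gradient of $Q_x$ at $0$ is bounded independently of $J$ and $N$. By strong convexity so is $y(x)$, and Lemma \ref{lem:gradient} gives the claim. We now fix $J=8M$.

{\it High and low messages.} Call a message to position $i$ {\it high} or {\it low} if $|m'|\le M/N$ on $[0,1]$ and, respectively,
\[ Nm'(1)\le\partial_ig(\xi^i)+\frac{\gamma}{8k}\qquad\text{or}\qquad Nm'(0)\ge\partial_ig(\eta^i)-\frac{\gamma}{8k}. \]
We will choose the reading times, by induction, so that for $t\ge2$ all messages are high at even times and low at odd times.

Consider an update at time $t\ge2$, and one of the functions $U_j$ in Eq. \ref{eqn:Q}. There is a way of reading its $kN-1$ inputs that makes $U_j'\ge0$ on $[0,1]$, and another that makes $U_j'\le0$ there:
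\begin{itemize}
\item If $t$ is 2 or 3, read the marked inputs at time 0 and the others at time 1. For large $N$ at least $kN/4$ are marked, so $U_j'\ge kJ/4-(k+1)M\ge0$. Exchanging the two times gives $U_j'\le0$.
\item If $t\ge4$, read all inputs at the even one of the times $t-1$ and $t-2$. They are high, so convexity and Eq. \ref{eqn:outward} give $U_j'\le-\gamma/8+M/N\le0$ for large $N$. Reading at the odd time gives $U_j'\ge0$ in the same way.
\end{itemize}

{\it Steering the greedy choice.} Let the update be to position $i$. Let $y^\circ$ consist of the other coordinates of $\xi^i$ if $t$ is even, and of $\eta^i$ if $t$ is odd. Pass from one of the two readings of $U_j$ to the other, changing one input at a time. All messages involved have slopes at most $9M/N$ in magnitude on $[0,1]$, so each change moves $U_j'(y_j^\circ)$ by at most $18M/N$. Hence some reading has
\[ |U_j'(y_j^\circ)|\le18M/N. \]
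We use such a reading for every $j$.

For each $x\in[0,1]$, the $\mu$-strongly convex function $Q_x$ now has a subgradient at $y^\circ$ of norm at most $19M\sqrt k/N$. Its minimiser $y(x)$ therefore satisfies
\[ |y(x)-y^\circ|\le19M\sqrt k/(\mu N). \]
If $\theta>0$, strong convexity and integration by parts also give
\[ \mu\,\E|Y-y(x)|^2\le\E\langle Y-y(x),\nabla Q_x(Y)\rangle=(k-1)\theta. \]
These bounds tend to zero as $N\to\infty$, and they do not depend on $t$.

The function $\partial_ig$ is continuous at $\xi^i$ and $\eta^i$, because $g$ is convex and is differentiable at those points \cite[Theorem 24.5]{rockafellar}. For large $N$ it is bounded by $M$ wherever Lemma \ref{lem:gradient} evaluates it. That lemma therefore shows that one sufficiently large $N$ makes the new message high when $t$ is even, and low when $t$ is odd. This completes the induction.

{\it The oscillation.} By Eq. \ref{eqn:outward}, the function $p+\sum_am^t_{a\to i}$ has a negative right derivative at 1 for even $t\ge2$, and a positive right derivative at 0 for odd $t\ge3$. Its minimiser is therefore alternately at least 1 and at most 0. For $\theta>0$, the mean of the belief lies within $\sqrt{\theta/\mu}$ of this minimiser, and this is less than $1/4$ for large $N$. So neither algorithm converges.

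Finally, copy the initial messages and the schedule to a cover built as in Lemma \ref{lem:smooth}. The messages are unchanged, and the girth is as large as we wish. \BlackBox
\end{pf}

Combining the three theorems with Lemma \ref{lem:examples} gives the classification.

\begin{cor} \label{cor:dichotomy}
Consider min-sum with a family $\Fam$ of differentiable convex functions, or sum-product with a family $\Fam$ of Lipschitz convex functions. The following are equivalent:
\begin{enumerate}
\item[(i)] Every member of $\Fam$ is box-monotone.
\item[(ii)] The algorithm converges on every model over $\Fam$, from all allowed initial messages, under every schedule.
\item[(iii)] It does so under every schedule that updates all messages at all times from inputs at most three steps old.
\end{enumerate}
\end{cor}

\subsection{Discussion}

Moallemi and Van Roy's question was prompted by gradient descent and coordinate descent, for which bounding the delays removes the need for diagonal dominance \cite{mvr10}. Corollary \ref{cor:dichotomy} shows that undamped BP behaves differently. On box-monotone factors it needs neither dominance nor a bound on the delays. On any other family, a bound of three steps is not enough.

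For linear iterations, Chazan and Miranker \cite{chazan} showed that convergence under all asynchronous schedules is governed by the matrix of absolute values. The quadratic case of Lemma \ref{lem:examples} has this form, and is the semi-definite version of walk-summability \cite{malioutov}. Box-monotonicity is thus a nonlinear counterpart of that criterion, applied to one factor at a time. Classifying by the family of factors while leaving the graph free is borrowed from the study of valued constraint problems \cite{thapper}.

The size of a factor says little about its safety. A softmax likelihood or a Euclidean norm is safe with any number of arguments, whereas a logistic or Huber loss applied to the sum of three variables is not.

\section{Conclusions and Further Work} \label{sec:conclusions}

Following the gradients of the messages reduces the asynchronous convergence of BP to one inequality on each factor. This inequality is both necessary and sufficient, for factors of any size. For sum-product it also gives convergence in the presence of kinks, stability under gradient errors, and accuracy on graphs of large girth.

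We have not treated sum-product for factors that grow faster than linearly or that impose hard constraints. We also do not know whether the rate in Eq. \ref{eqn:rate} can be made geometric for factors with kinks, as Lemma \ref{lem:smooth} makes it for smooth ones. The classifications for synchronous and for damped updates remain open.

\appendix

\section{Proof of Lemma \ref{lem:examples}} \label{sec:examples}

\noindent{\bf Reduction to smooth functions.} A convex function is differentiable almost everywhere. So if $f$ is box-monotone, Eq. \ref{eqn:box} holds for almost every translate of a given box and its $2k$ points. Averaging over translates shows that convolution preserves the property.

Conversely, if smooth convex functions converge pointwise to $f$, their gradients converge wherever $f$ is differentiable \cite[Theorem 24.5]{rockafellar}. So a finite pointwise limit of smooth box-monotone functions is box-monotone.

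For smooth functions, Eq. \ref{eqn:substitution} preserves the property by the chain rule, with a negative $\alpha_j$ exchanging two faces. The general case follows by taking limits. Convolution preserves convexity, submodularity and monotonicity, so in (i)--(iii) we may assume that all functions are smooth.

\noindent{\bf Submodular functions.} Here $\partial_if$ is nonincreasing in every other coordinate, so $\partial_if(\xi^i)\ge\partial_if(u)$ and $\partial_if(\eta^i)\le\partial_if(l)$. The sum in Eq. \ref{eqn:box} is therefore at least $\langle u-l,\nabla f(u)-\nabla f(l)\rangle\ge0$.

\noindent{\bf Compositions.} Let $f=g(\varphi_1,\ldots,\varphi_k)$, and let $[l_i',u_i']$ be the range of $\varphi_i$ on $[l_i,u_i]$, with width $w_i'$. We show that
\begin{equation}
w_i\,\partial_if(\xi^i)\ge w_i'\,\partial_ig(u'),\qquad w_i\,\partial_if(\eta^i)\le w_i'\,\partial_ig(l'). \label{eqn:composition}
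\end{equation}
We may assume that $\varphi_i(u_i)=u_i'$, after reflecting coordinates, and that $w_i>0$, since otherwise both sides vanish. Convexity gives $w_i\varphi_i'(u_i)\ge w_i'$. At the image of $\xi^i$, submodularity gives $\partial_ig\ge\partial_ig(u')\ge0$. This proves the first inequality.

If $\varphi_i'(l_i)\le0$, the second holds because its left side is nonpositive. Otherwise $\varphi_i(l_i)=l_i'$ and $w_i\varphi_i'(l_i)\le w_i'$, while $0\le\partial_ig\le\partial_ig(l')$ at the image of $\eta^i$, so it holds again. Summing Eq. \ref{eqn:composition} bounds Eq. \ref{eqn:box} below by $\langle u'-l',\nabla g(u')-\nabla g(l')\rangle\ge0$.

For the $\ell_p$ norm with $1\le p<\infty$, take $\varphi_i=|\cdot|$ and $g(z)=(\sum_i\max(z_i,0)^p)^{1/p}$. This $g$ is submodular, being a concave function of a sum of nondecreasing functions of single variables. For $p=\infty$, take $g=\max$.

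\noindent{\bf Two variables.} The case of one variable is ordinary convexity. For two, rescale the box to $[0,1]^2$, and write
\[ \xi^1=(1,a),\qquad\eta^1=(0,b),\qquad\xi^2=(c,1),\qquad\eta^2=(d,0). \]
By continuity we may take $a,b,c,d\in(0,1)$. Put $S_i=\partial_if(\xi^i)-\partial_if(\eta^i)$. If both $S_i$ are nonnegative we are done, so by symmetry suppose that $S_2=-q<0$. Reflecting the first coordinate if necessary, assume that $\ell=c-d\ge0$.

Subtract from $f$ its tangent plane at $\eta^2$, which leaves the $S_i$ unchanged. Then $f\ge0$, $f(\eta^2)=0$, and $\nabla f(\xi^2)=(\lambda,-q)$ for some $\lambda$. Let $h=f(\xi^2)\ge0$. Evaluating the tangent plane of $\xi^2$ at $\eta^2$ gives $\lambda\ell\ge h+q$, so $0<\ell\le1$. Along the segment from $\eta^2$ to $\xi^2$, convexity gives $f(d+y\ell,y)\le yh$. Using the tangent plane of $\xi^2$ at $\xi^1$, and then $f(\eta^1)\ge0$,
\begin{align*}
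f(1,a)-f(d+a\ell,a)&\ge\lambda(1-c)+(h+q)(1-a)\ge\frac{h+q}{\ell}\,(1-d-a\ell),\\
f(d+b\ell,b)-f(0,b)&\le bh\le\frac h\ell\,(d+b\ell).
\end{align*}
By convexity along these two horizontal lines, $\partial_1f(\xi^1)\ge(h+q)/\ell$ and $\partial_1f(\eta^1)\le h/\ell$. Hence $S_1\ge q/\ell\ge q$, and $S_1+S_2\ge0$.

\noindent{\bf Quadratics.} The least value of the sum in Eq. \ref{eqn:box} over the face points is $\sum_iA_{ii}w_i^2-\sum_{i\ne j}|A_{ij}|w_iw_j$. Replacing a vector by its coordinatewise absolute value cannot increase this form. So it is nonnegative for all $w\ge0$ exactly when it is positive semi-definite.

\noindent{\bf Functions of a linear form.} By Eq. \ref{eqn:substitution} it suffices to consider $\varphi(x_1+x_2+x_3)$. Choose points of differentiability $z<z'$ with $\varphi'(z)<\varphi'(z')$, and solve $u+2l=z$ and $2u+l=z'$, so that $u>l$. In the cube $[l,u]^3$, take $\xi^1=(u,l,l)$ and $\eta^1=(l,u,u)$, and their cyclic shifts. The sum in Eq. \ref{eqn:box} is $3(u-l)(\varphi'(z)-\varphi'(z'))<0$. \BlackBox

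\end{document}
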